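# Large deviations of the top eigenvalue of Lévy matrices: an exact rate function and a transition of infinite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the largest eigenvalue of an $N\times N$ Lévy matrix lies below a fixed level $w$. The matrix is real symmetric with zero diagonal, and its independent entries have a common symmetric law of tail index $\alpha\le1$. For $\alpha<1$ we prove that this probability is $e^{-N\Psi(w)+o(N)}$, with an explicit function $\Psi$, if and only if $w$ is at least an explicit threshold $w_c$. Just below $w_c$ the correction to $\Psi$ is nonzero but smaller than every power of $w_c-w$. For $\alpha=1$ and large $w$, the correction is nonzero and exponentially small in $w$. For stable entries, including Cauchy entries, $e^{-N\Psi(w)}$ is a lower bound for every $N$ and every $w>0$.

---

How costly is it to keep the whole spectrum of a large random matrix to the left of a wall? For the Gaussian ensembles the eigenvalues form a Coulomb gas. A wall inside the semicircle displaces all $N$ charges, at a cost of order $N^2$ [1]. The free energy is singular only where the wall meets the spectral edge, and the transition there is of third order [2].

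With heavy tails the limiting spectrum has no edge. There are two standard kinds of heavy-tailed matrices.

1) *Invariant ensembles.* For the rotationally invariant Cauchy ensemble, Majumdar, Schehr, Villamaina and Vivo [3] found a left tail of speed $N^2$. Its rate function is explicit and analytic on the whole real line. Their problem is equivalent to a gap problem for the circular $\beta$-ensemble, whose asymptotics are now known through the constant term [4].

2) *Independent entries.* These are the Lévy matrices of Cizeau and Bouchaud [5, 6], which [3] contrasts with the invariant model. They have no Coulomb gas description.

We show here how much of the picture in [3] extends to the second class. An explicit formula survives, but the speed drops to $N$ and analyticity is lost.

Let $X_{jk}=X_{kj}$, $j<k$, be independent copies of a real random variable $X$, and let $X_{jj}=0$. We assume throughout that
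$$X\overset{d}{=}-X,\qquad \mathbb P(|X|>x)\sim x^{-\alpha}\quad(x\to\infty),\qquad 0<\alpha\le 1. \tag{1}$$
Let $\lambda_{\max}$ be the top eigenvalue of $H=N^{-1/\alpha}(X_{jk})_{j,k\le N}$, and put $P_N(w)=\mathbb P(\lambda_{\max}\le w)$. The following is known.

- **Typical fluctuations:** $\lambda_{\max}$ is of order $N^{1/\alpha}$ and has the Fréchet law of the largest entry [7].
- **Atypical fluctuations:** Bordenave, Guionnet and Male [8] proved a large deviation principle of speed $N$ for the spectral measure. Its rate is an infimum of an entropy over laws of infinite weighted graphs. This gives an implicit upper bound on $P_N(w)$. It gives no lower bound, because the measures supported in $(-\infty,w]$ form a set with empty interior. For sparse graphs there are replica computations of eigenvalue counts [9], and tail estimates at the diverging scale of the typical top eigenvalue [10]. We know of no earlier evaluation of the rate of $P_N(w)$ at any fixed $w>0$.

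**Summary of results:** Put $a=\alpha/2$ and $\gamma=\Gamma(1-a)$, and define
$$p(y)=\sum_{k\ge0}\frac{(-\gamma y)^k}{k!\,\Gamma(1-ak)},\qquad \Psi(w)=\sup_{y\ge0}\Big[-\log p(y)-\frac{w^\alpha y^2}{2}\Big]. \tag{2}$$
Write $q=-p'$. For $\alpha<1$, define $y_c$ and $w_c$ by
$$m(y)=\frac{a\,\Gamma(\frac12-a)^2}{\gamma^2}\,\frac{y\,p''(y)}{q(y)},\qquad m(y_c)=1,\qquad w_c^\alpha=\frac{q(y_c)}{y_c\,p(y_c)}. \tag{3}$$
We check below that $y_c$ exists and is unique. For $\alpha=1$ we set $y_c=0$. Let $\underline\psi(w)$ and $\overline\psi(w)$ be the lower and upper limits of $-N^{-1}\log P_N(w)$ as $N\to\infty$.

**Theorem 1.** *Assume (1) with $\alpha<1$.*

*(a) For $w\ge w_c$, $\ \underline\psi(w)=\overline\psi(w)=\Psi(w)$.*

*(b) For $0<w<w_c$, $\ \overline\psi(w)<\Psi(w)$.*

*(c) There are $c,C>0$ such that $\underline\psi(w)\ge\Psi(w)-Ce^{-c/\sqrt{w_c-w}}$ for all $w<w_c$ close enough to $w_c$.*

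For $\alpha<1$ the function $\Psi$ is analytic on $(0,\infty)$. Thus $\underline\psi$ and $\overline\psi$ have the same expansion to all orders on both sides of $w_c$, and neither is analytic there. In this sense the transition is of infinite order. For example, at $\alpha=2/3$ one has $p(y)=3\int_{3^{-1/3}\gamma y}^\infty\mathrm{Ai}(x)\,dx$ and $w_c\approx10.3$.

**Theorem 2.** *Assume (1) with $\alpha=1$, so that $p(y)=\operatorname{erfc}(\sqrt\pi\,y/2)$ and $\Psi(w)$ is finite exactly for $w>\pi/2$. For these $w$, $\overline\psi(w)<\Psi(w)$. There are $c,C>0$ such that $\underline\psi(w)\ge\Psi(w)-Ce^{-cw}$ for all large $w$.*

**Theorem 3.** *If $X$ satisfies (1) and is $\alpha$-stable, then $P_N(w)\ge e^{-N\Psi(w)}$ for all $N\ge1$ and $w>0$.*

In particular, suppose the off-diagonal entries are standard Cauchy variables divided by $N$. After a change of scale, Theorem 3 reads
$$\mathbb P(\lambda_{\max}\le w)\ \ge\ \Big[\inf_{x\ge0}\,e^{wx^2}\operatorname{erfc}x\Big]^N,$$
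which is nontrivial for $w>1$. By Theorem 2, the exponential rate of this bound is correct to all orders in $1/w$, but is never exact.

The proofs add one row at a time, as in the cavity method of [5]. We borrow several other ideas. The Gaussian linearization of heavy-tailed quadratic forms comes from [11, 12]. The moment of order $1/2$ behind (3) is familiar from localization on trees [13] and from the mobility edge of unconditioned Lévy matrices [14]. Lemma 4 adapts a classical obstruction for the smoothing transform [15]. The cosine test function in Lemma 3 is modelled on the theory of fronts with a cutoff [16].

**The function $p$:** Let $S_y$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity $ay\,x^{-a-1}dx$. Then $\mathbb Ee^{-sS_y}=e^{-\gamma ys^a}$. Write $x_+^{-b}=x^{-b}\mathbf 1_{x>0}$. Laplace inversion gives
$$\mathbb E(1-S_y)_+^{-b}=\Gamma(1-b)\sum_{k\ge0}\frac{(-\gamma y)^k}{k!\,\Gamma(1-b-ak)},\qquad 0\le b<1. \tag{4}$$
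Hence
$$p(y)=\mathbb P(S_y<1),\qquad q(y)=\mathbb E(1-S_y)_+^{-a},\qquad p''(y)=\frac{\gamma^2\,\mathbb E(1-S_y)_+^{-\alpha}}{\Gamma(1-\alpha)}, \tag{5}$$
the last identity for $\alpha<1$. For $\alpha=1$ we have $q(y)=e^{-\pi y^2/4}$. In both cases $p$ is strictly convex, and $q$ is a decreasing probability density on $[0,\infty)$ with $q(0)=1$.

We use two published facts. First, $q$ is a rescaled Mittag-Leffler density of index $a$, and this density is log-concave for $a\le1/2$ [17]. It follows that:

- $h=q/p$ is nondecreasing;
- $J=q\circ p^{-1}$, with $J(0)=0$, is concave on $[0,1]$;
- for $\alpha<1$, $m$ increases strictly from $0$ to $\infty$.

Second, by Kanter's formula [18], $p(y)=\mathbb E\exp(-\Theta\,y^{1/(1-a)})$ for a nonconstant positive random variable $\Theta$. So $h(y)\,y^{-a/(1-a)}$ has a negative derivative. Since $a/(1-a)\le1$ and $h(0)=1$, the function $\tau(y)=y/h(y)$ satisfies $\tau'>0$ on $[0,\infty)$. Its range is $[0,\infty)$ if $\alpha<1$ and $[0,2/\pi)$ if $\alpha=1$.

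Let $y_*$ be the inverse function of $\tau$. From now on $T=w^{-\alpha}$ lies in the range of $\tau$, since otherwise $\Psi(w)=\infty$ and there is nothing to prove. The supremum in (2) is attained at $y_*(T)$. The derivative of $t\log p(y_*(t))+y_*(t)^2/2$ is $\log p(y_*(t))$, so
$$\Psi(w)=-\frac1T\int_0^T\log p(y_*(t))\,dt. \tag{6}$$
For $\alpha<1$, the condition $w\ge w_c$ is equivalent to $y_*(T)\le y_c$.

**Adding one row:** Put $M=N/T$ and $A_n=M^{-1/\alpha}(X_{jk})_{j,k\le n}$, so that $A_N=H/w$. When $I-A_n$ is positive definite, let $G=G_n$ be its inverse. For $0\le\varepsilon\le1$ define
$$Z_n=\mathbb E\big[e^{-\varepsilon\operatorname{tr}G_n};\ I-A_n\succ0\big],\qquad Z_0=1,\qquad \rho_n=Z_{n+1}/Z_n .$$
The parameter $\varepsilon$ adds a weak repulsion from the wall. Let $\langle\cdot\rangle_n$ denote the normalized average with this weight. It also averages over independent standard Gaussians $\zeta=(\zeta_1,\dots,\zeta_n)$.

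To the index $k$ we attach the mark $(g_k,\Delta_k,u_k)$, where
$$g_k=G_{kk},\qquad \Delta_k=\varepsilon|Ge_k|^2/g_k,\qquad u_k=(G\zeta)_k/\sqrt{g_k}.$$
The marks are exchangeable, and they satisfy $g_k\ge1$ and $\Delta_k\ge\varepsilon g_k$.

Let $\xi\in\mathbb R^n$ be the next row. Then $I-A_{n+1}\succ0$ exactly when $I-A_n\succ0$ and $\xi\cdot G\xi<1$. In that case
$$G_{n+1}=G\oplus0+g\,vv^{\mathsf T},\qquad v=(G\xi,1), \tag{7}$$
and the mark of the new index is
$$g=\frac1{1-\xi\cdot G\xi},\qquad \Delta=\varepsilon g\,(1+|G\xi|^2),\qquad u=\sqrt g\,\Big(\zeta_{n+1}+\sum_k\xi_k\sqrt{g_k}\,u_k\Big). \tag{8}$$
Set $\Delta=\infty$ if $\xi\cdot G\xi\ge1$. By (7), $\Delta$ is the increment of $\varepsilon\operatorname{tr}G$. Therefore
$$\rho_n\langle F\rangle_{n+1}=\big\langle\mathbb E'[Fe^{-\Delta}]\big\rangle_n, \tag{9}$$
where $\mathbb E'$ averages over $\xi$ and $\zeta_{n+1}$. We shall follow the two random variables
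$$y_n=\frac1M\sum_{k\le n}g_k^a,\qquad z_n=\mathbb E'e^{-\Delta}.$$
Note that $\rho_n=\langle z_n\rangle_n$.

Let $B\succeq0$ be a fixed matrix, $\phi$ a centred Gaussian vector with covariance $B$, and $\chi$ the characteristic function of $X$. Then
$$\mathbb E'e^{-s\,\xi\cdot B\xi}=\mathbb E_\phi\prod_k\chi\big(\sqrt{2s}\,\phi_k/M^{1/\alpha}\big). \tag{10}$$
By (1), $-\log\chi(x)\sim c_\alpha|x|^\alpha$ as $x\to0$, where $2^ac_\alpha\mathbb E|\zeta_1|^\alpha=\gamma$. For stable $X$ this relation is an equality for all $x$, and (10) gives
$$\xi\cdot B\xi\overset d=S_Y,\qquad Y=\frac{\sum_k|\phi_k|^\alpha}{M\,\mathbb E|\zeta_1|^\alpha},\qquad \mathbb E_\phi Y=\frac1M\sum_kB_{kk}^a. \tag{11}$$
Here $S_Y$ denotes the mixture of the laws of $S_y$ over $y=Y$.

**The lower bound at finite $N$:** To prove Theorem 3, take $\varepsilon=0$ and $B=G$, and write $\bar y_n=\langle y_n\rangle_n$. By (5), (9), (11) and Jensen's inequality,
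$$\rho_n=\langle\mathbb E_\phi\, p(Y)\rangle_n\ge p(\bar y_n),\qquad \rho_n\bar y_{n+1}=\frac{n+1}M\langle\mathbb E_\phi\, q(Y)\rangle_n\le\frac{n+1}MJ(\rho_n).$$
Since $J(\rho)/\rho=h(p^{-1}(\rho))$, these give $\bar y_{n+1}\le\frac{n+1}Mh(\bar y_n)$. Induction from $\bar y_0=0$ yields $\bar y_n\le y_*(n/M)$. Hence
$$P_N(w)\ge\prod_{n=0}^{N-1}p(y_*(n/M))\ge e^{-N\Psi(w)},$$
by (6) and because $p\circ y_*$ decreases. ∎

**Left tail at large $N$:** We now take any $X$ satisfying (1), and $0<\varepsilon\le1$. We first describe the possible limits of (8) as $N\to\infty$. We then study these limits as $\varepsilon\to0$.

*The limiting equations.* Take $y\ge0$ and a probability law $\nu$ for a pair $(\Delta,u)\in(0,\infty)\times\mathbb R$, with $\nu(\Delta+u^2)<\infty$. Consider the following independent objects:

- the Poisson points $x_1>x_2>\cdots$ that define $S_y$;
- pairs $(\Delta_i,u_i)$ with law $\nu$;
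- fair signs $\sigma_i$ and a standard Gaussian $\zeta_0$.

Put $S=\sum x_i$ and $U=\sum x_i\Delta_i$. Let $V$ be a finite nonnegative random variable on the same probability space. On $\{S<1\}$ set
$$g=\frac1{1-S},\qquad \Delta=g(\varepsilon+V),\qquad u=\sqrt g\,\Big(\zeta_0+\sum_i\sigma_i\sqrt{x_i}\,u_i\Big). \tag{12}$$
Set $\Delta=\infty$ on $\{S\ge1\}$, and let $z=\mathbb Ee^{-\Delta}$. Expectations involving $g$ are always taken over $\{S<1\}$. We call these data a *$(t,\varepsilon)$-state* if the following hold.

- **(S1)** $\mathbb E[V\mid S,U]\le U$.
- **(S2)** For every $K>0$, $S+V/K\overset d=S_Y$ for some random $Y\ge0$ with $\mathbb EY\le y(K):=y\,\nu\big((1+\Delta/K)^a\big)$.
- **(S3)** $z\,y\,\nu(f)=t\,\mathbb E[g^af(\Delta,u)e^{-\Delta}]$ for all measurable $f\ge0$.

Every state has $0<z\le p(y)$. If $t=0$, then $y=0$ and $z=e^{-\varepsilon}$.

**Lemma 1.** *Fix $\varepsilon$. Let $N\to\infty$ along a sequence, with $1\le n\le N$, $n/M\to t$ and $\rho_{n-1}$ bounded away from zero. Then the distance from $(y_n,z_n)$ to the set of pairs $(y,z)$ of $(t,\varepsilon)$-states tends to zero in $\langle\cdot\rangle_n$-probability.*

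*Proof.* Constants in this proof may depend on $\varepsilon$.

*Step 1: tightness.* By (9), $\langle e^{\Delta_1}\rangle_n\le1/\rho_{n-1}$. Given $A_n$, the variable $u_1$ is Gaussian with variance $\Delta_1/\varepsilon$. So $R_n=n^{-1}\sum_k(e^{\Delta_k}+u_k^4)$ has bounded mean.

By (1), $\mathbb E'\min(1,s\xi_1^2)\le Cs^a/M$ for all $s\ge0$. Averaging first over the signs of the $\xi_k$, we obtain for any vectors $v_k$
$$\mathbb E'\min\Big(1,\Big|\sum_k\xi_kv_k\Big|^2\Big)\le\frac CM\sum_k|v_k|^\alpha. \tag{13}$$
Taking $v_k=\sqrt s\,Ge_k$ with $s$ small shows that $|G\xi|$ is tight.

*Step 2: self-consistency.* Suppose $t>0$. Let $f$ be a bounded Lipschitz function of a mark, and let $\bar f$ be its average over the $n$ marks. We claim that
$$\beta_n(f):=\mathbb E'\big[(f(g,\Delta,u)-\bar f)\,e^{-\Delta}\big]\longrightarrow0\quad\text{in }L^2. \tag{14}$$

Add two independent rows $\xi',\xi''\in\mathbb R^n$. The Schur complement $\Sigma$ of $I-A_n$ in $I-A_{n+2}$ has diagonal entries $r'=1-\xi'\cdot G\xi'$ and $r''=1-\xi''\cdot G\xi''$. Its off-diagonal entry is $-M^{-1/\alpha}X_{n+1,n+2}-\xi''\cdot G\xi'$. This entry tends to zero in probability by (13), since $\sum_k|(G\xi')_k|^\alpha\le n^{1-a}|G\xi'|^\alpha$.

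When $\Sigma\succ0$ we have $G_{n+2}=G\oplus0+Q\Sigma^{-1}Q^{\mathsf T}$, where $Q$ has columns $(G\xi',1,0)$ and $(G\xi'',0,1)$. Both $\|Q\|$ and $|Q^{\mathsf T}(\zeta_1,\dots,\zeta_{n+2})|$ are tight.

We compare the true weight $\mathbf 1_{\Sigma\succ0}\exp(-\varepsilon\operatorname{tr}Q\Sigma^{-1}Q^{\mathsf T})$ with the product of the two weights $e^{-\Delta}$ obtained by adding each row separately. Fix $\theta>0$. If $\min(r',r'')\le\theta$, both are at most $e^{-\varepsilon/\theta}$. Otherwise $\Sigma^{-1}=\operatorname{diag}(1/r',1/r'')+o(1)$ in probability. The two weights then agree up to $o(1)$, and the two new marks agree with (8) up to $o(1)$. Moreover, $Q\Sigma^{-1}Q^{\mathsf T}$ has tight Hilbert–Schmidt norm and maps the Gaussian vector to a vector of tight norm. So all but $o(n)$ old marks change by $o(1)$, and $\bar f$ changes by $o(1)$.

Letting $\theta\to0$ after $N\to\infty$, we conclude that
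$$\langle\beta_n(f)^2\rangle_n=\rho_n\rho_{n+1}\big\langle(f_{n+1}-\bar f)(f_{n+2}-\bar f)\big\rangle_{n+2}+o(1).$$
On the right, $f_k$ is the value of $f$ at the $k$-th mark and $\bar f$ is the average over all $n+2$ marks. The variables $f_k-\bar f$ are bounded, exchangeable and sum to zero. The bracket is therefore $O(1/n)$, which proves (14).

*Step 3: passage to the limit.* Suppose the lemma fails. Along a subsequence we can then choose deterministic realizations of $(A_n,\zeta)$ with three properties: the distance in the statement stays bounded below, $R_n$ is bounded, and (if $t>0$) $\beta_n(f)\to0$ for a countable measure-determining family of $f$. Pass to a further subsequence on which the empirical law of the marks converges to a law $\mu$. The bound on $R_n$ gives uniform integrability. Hence $y_n\to y:=t\mu(g^a)$. Put $\nu(f)=\mu(g^af)/\mu(g^a)$.

Since $\max_kg_k=O(\log N)$, for each $x>0$ we have, uniformly in $k$,
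$$\mathbb P'(\xi_k^2g_k>x)=(1+o(1))\,g_k^a\,x^{-a}/M.$$
So the points $(\xi_k^2g_k,\operatorname{sgn}\xi_k,\Delta_k,u_k)$ converge to the Poisson process $(x_i,\sigma_i,\Delta_i,u_i)$. Consider the sums
$$\sum_k\xi_k^2g_k,\qquad\sum_k\xi_k^2g_k\Delta_k,\qquad\sum_k\xi_k\sqrt{g_k}\,u_k.$$
The terms with $\xi_k^2g_k\le\theta$ contribute $O(\theta^{1-a})$ to the means of the first two sums and to the variance of the third. The three sums thus converge, jointly with the point process, to $S$, $U$ and $\sum\sigma_i\sqrt{x_i}u_i$.

The off-diagonal part of $\xi\cdot G\xi$ is negligible. To see this, take $2a/(2+a)<b<a$, average over the signs, and use Hölder's inequality and $\operatorname{tr}G^2=O(n)$:
$$\mathbb E'\Big|\sum_{k\ne l}\xi_k\xi_lG_{kl}\Big|^{2b}\le CM^{-2b/a}\sum_{k,l}|G_{kl}|^{2b}\le CM^{-2b/a}\,n^{2-b}\longrightarrow0.$$

Extract once more, so that $\varepsilon|G\xi|^2$ converges jointly to some $V$. Its conditional mean given $(|\xi_k|)_k$ is $\sum\xi_k^2g_k\Delta_k$. Fatou's lemma, tested against nonnegative continuous compactly supported functions of $(S,U)$, gives (S1).

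For (S2), apply (10) to $B=G+\varepsilon G^2/K$, whose diagonal entries are $g_k(1+\Delta_k/K)$. The arguments of $\chi$ tend to zero in probability, uniformly in $k$. The variables $Y$ defined in (11) have means tending to $y(K)$, and any subsequential limit of them satisfies (S2).

Finally, $f(g,\Delta,u)e^{-\Delta}$ is a bounded continuous function of the converging variables, because $\Delta\ge\varepsilon g$. So $z_n\to z$, and for $t>0$ equation (14) gives $z\mu(f)=\mathbb E[fe^{-\Delta}]$. This implies (S3), which is trivial for $t=0$. Thus $(y_n,z_n)$ converges to the pair of a state, a contradiction. ∎

*Stability of the states.* In the next three lemmas $t>0$, and hence $y>0$. Introduce the probability law and the defect
$$\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E[g^a\,\cdot\,]/q(y),\qquad D=1-\widetilde{\mathbb E}e^{-\Delta}.$$
The defect measures how strongly a new row feels the repulsion. Condition (S3) becomes
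$$\nu(f)=\frac{\widetilde{\mathbb E}[fe^{-\Delta}]}{1-D},\qquad zy=t\,q(y)(1-D). \tag{15}$$
The change of law affects only the $x_i$. The pairs $(\Delta_i,u_i)$, the signs and $\zeta_0$ keep their laws and their independence.

Write $r=1-S$. The Mecke formula, with the substitution $s=x/(r-x)$, gives for $F\ge0$
$$\widetilde{\mathbb E}\sum_iF(gx_i)=\frac{ay}{q(y)}\,\mathbb Er_+^{-\alpha}\int_0^\infty F(s)\,s^{-a-1}(1+s)^{\alpha-1}\,ds. \tag{16}$$
For $\alpha<1$, let $\eta$ have density proportional to $\cosh(x/2)^{\alpha-1}$ on $\mathbb R$. By (3), (5) and a beta integral, (16) is equivalent to
$$\widetilde{\mathbb E}\sum_i\sqrt{gx_i}\;F(\log(gx_i))=m(y)\,\mathbb EF(\eta). \tag{17}$$

**Lemma 2.** *Every state with $y\le\bar y$ satisfies $1-D\ge z\ge c$ and $\nu(\Delta)\le C$, where $c,C>0$ depend only on $\alpha$ and $\bar y$.*

*Proof.* Since $g\ge1$ and $q\le1$, we have $1-D\ge z$. Put $\ell=\log(1/z)$. By (15), $\nu(e^\Delta)\le1/z$, so $\nu(\Delta)\le\ell$.

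Choose $K=(1+\ell)/2$. Then $y(K)\le3^ay$. On $\{S+V/K<1/2\}$ we have $\Delta\le2+K$. By (S2) and convexity, this event has probability $\mathbb Ep(2^aY)\ge p(3\bar y)$. Hence $\ell\le2+K-\log p(3\bar y)$, that is, $\ell\le5-2\log p(3\bar y)$. ∎

**Lemma 3.** *There are $s_0,c,C>0$, depending only on $\alpha$, with the following property. If $0<s\le s_0$, every state with $y\le y_c+s$ satisfies*
$$D\le\delta(s)+C_s\sqrt\varepsilon,\qquad \delta(s)=\begin{cases}Ce^{-c/\sqrt s},&\alpha<1,\\ Ce^{-c/s},&\alpha=1,\end{cases}$$
*where $C_s$ depends only on $\alpha$ and $s$.*

*Proof.* We take $s_0\le1$ and use Lemma 2 with $\bar y=y_c+1$.

*The case $\alpha<1$.* For $L\ge2$ put $\omega(x)=2+\cos(x/L)$ and $\varphi(\Delta)=\sqrt\Delta\,\omega(\log\Delta)$. Then
$$\varphi'=\Delta^{-1/2}(\omega/2+\omega')\ge0,\qquad\varphi''=\Delta^{-3/2}(\omega''-\omega/4)\le0.$$
So $\varphi$ is nondecreasing, concave and subadditive. Apply in turn Chebyshev's correlation inequality to (15), Jensen's inequality with (S1), and subadditivity:
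$$\nu(\varphi)\le\widetilde{\mathbb E}\varphi(\Delta)\le\widetilde{\mathbb E}\varphi\big(g(\varepsilon+U)\big)\le3\sqrt\varepsilon\,\widetilde{\mathbb E}\sqrt g+\widetilde{\mathbb E}\sum_i\varphi(gx_i\Delta_i). \tag{18}$$
The quantity $\widetilde{\mathbb E}\sqrt g$ is bounded, by (4) with $b=a+\frac12<1$.

Put $\kappa=1-\mathbb E\cos(\eta/L)$, so that $\kappa\ge c_1/L^2$. As $\eta$ is symmetric, (17) shows that the last term of (18) equals
$$m(y)\,\nu\Big(\sqrt\Delta\,\big[2+(1-\kappa)\cos(L^{-1}\log\Delta)\big]\Big).$$
We have $m(y)\le1+C_1s$. Choose $L=(c_1/(12C_1s))^{1/2}$, which is at least $2$ for small $s$. Then $m(y)\le1+\kappa/12$, and therefore
$$m(y)\big[2+(1-\kappa)\cos(x/L)\big]\le\omega(x)-\frac\kappa4+\frac{3\kappa}2\,\mathbf 1_{|x|>L}.$$
Insert this in (18) and cancel the finite term $\nu(\varphi)$. Since $\sqrt\Delta\le e^{-L/2}(1+\Delta)$ when $|\log\Delta|>L$, we get
$$\nu(\sqrt\Delta)\le6e^{-L/2}(1+\nu(\Delta))+C\sqrt\varepsilon/\kappa.$$
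The argument for (18), applied to the square root, also gives $D\le\widetilde{\mathbb E}\sqrt\Delta\le C\sqrt\varepsilon+m(y)\,\nu(\sqrt\Delta)$. Lemma 2 completes this case.

*The case $\alpha=1$.* Put $\mathcal I=\widetilde{\mathbb E}\min(1,\sqrt\Delta)$. Then $D\le\mathcal I$, and $\nu(\sqrt\Delta)\le C\mathcal I$ by (15) and Lemma 2. The density of $S$ is $\frac y2x^{-3/2}e^{-\pi y^2/(4x)}$, which is at most $\sqrt2\,y$ on $[\frac12,1]$. So for $L\ge1$,
$$\widetilde{\mathbb P}(g>e^L)\le Ce^{-L/2},\qquad\mathbb E[r^{-1};\,r>e^{-L}]\le2+\sqrt2\,yL.$$
Let $\theta=e^{-8L}$ and $U_0=\sum_{x_i\le\theta}x_i\Delta_i$, so that $\mathbb EU_0\le C\sqrt\theta$. By (S1),
$$\widetilde{\mathbb E}[\sqrt\Delta;\,g\le e^L]\le C\,\mathbb E\Big[g\Big(\sqrt\varepsilon+\sqrt{U_0}+\sum_{x_i>\theta}\sqrt{x_i\Delta_i}\Big);\,g\le e^L\Big].$$
The first two terms contribute at most $Ce^L\sqrt\varepsilon+Ce^{-L}$. By the Mecke formula, the expectation of the third is
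$$\frac y2\,\nu(\sqrt\Delta)\,\mathbb E\int_{\theta<x<r-e^{-L}}\frac{dx}{x(r-x)}\le\frac y2\,\nu(\sqrt\Delta)\cdot9L\,\mathbb E[r^{-1};\,r>e^{-L}].$$
Altogether,
$$\mathcal I\le Ce^{-L/2}+Ce^L\sqrt\varepsilon+CsL(1+sL)\,\mathcal I.$$
Take $L=c_2/s$, with $c_2$ so small that the last coefficient is at most $1/2$. ∎

Above $y_c$ the defect does not vanish, however weak the repulsion is.

**Lemma 4.** *Let $y_0>y_c$. Then $D$ is bounded away from zero over all states with $y$ close enough to $y_0$, uniformly in $t$ and $\varepsilon$.*

*Proof.* Consider the tree in which every vertex has children $1,2,\dots$. Put on the edges below each vertex an independent copy of $(\sqrt{gx_i})_{i\ge1}$ under $\widetilde{\mathbb P}$. Let $W(v)$ be the product of the weights from the root to $v$. The law of this weighted tree depends only on $y$.

Take first $y=y_0$. For $\alpha<1$, let $\eta_{(R)}$ be a sum of $R$ independent copies of $\eta$. By (17),
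$$\mathbb E\,\#\{|v|=R:W(v)>1\}=m(y_0)^R\,\mathbb E\big[e^{-\eta_{(R)}/2};\,\eta_{(R)}>0\big].$$
By the central limit theorem this is at least $c\,m(y_0)^Re^{-\sqrt R}$, which exceeds $1$ for large $R$. For $\alpha=1$ the expectation is infinite already at $R=1$, because $\mathbb Er_+^{-1}=\infty$ in (16).

Repeating this selection every $R$ generations gives a supercritical Galton–Watson process. Its size tends to infinity with some probability $2c_0>0$. Choose $j$ with $(1-c_0/8)^j\le1/2$. There is then a finite subtree, of constant depth and with $k$ internal vertices, in which at least $j$ leaves have $W>1$ with probability greater than $c_0$.

This event is open and involves finitely many weights. The law of those weights is weakly continuous in $y$, by scaling and Scheffé's lemma. So the same bound holds for $y$ near $y_0$.

Now take a state with such a $y$. By (15), the $\nu$-law of $u$ has no atoms. It is also within total variation distance $D$ of the $\widetilde{\mathbb P}$-law of the expression for $u$ in (12). Substitute an independent copy of that expression at each internal vertex of the subtree. Up to total variation distance $kD$, the $\nu$-law of $u$ is then the law of
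$$u'=\sum_{v\text{ leaf}}\pm W(v)\,u_v+\text{remainder}.$$
The $u_v$ are independent $\nu$-samples, independent of the weights. The displayed signs are independent and fair given the weights, the $u_v$ and the remainder.

Choose $x$ with $\nu(|u|>x)=c_0/8$. With probability at least $c_0/2$, some leaf has $W(v)|u_v|>x$. For such a leaf, at least one of its two signs gives $|u'|>x$. Hence $c_0/8\ge c_0/4-kD$, that is, $D\ge c_0/(8k)$. ∎

*Removing the repulsion.* Write $y_T=y_*(T)$. Let $\mathcal L$ be the set of limits of $(t,y,z)$ along sequences of states with $\varepsilon\to0$, $t\le T$ and $y\le y_T+3$. This set is compact.

**Lemma 5.** *Let $(t,y,z)\in\mathcal L$.*

*(i) $y\le y_*(t)$ and $z\ge p(y_*(t))$.*

*(ii) If $y_*(t)>y_c$, then $z>p(y_*(t))$.*

*(iii) If $y_*(t)<y_c+s$ with $0<s\le s_0$, then $z\le p(y_*(t))+C\delta(s)$, where $C$ depends only on $\alpha$.*

*Proof.* States with $t=0$ produce only the point $(0,0,1)$, for which the claims hold. Consider a state with $t>0$. For $K>\varepsilon$ put $\theta_K=(1-\varepsilon/K)^{-a}$. The event $\{\Delta<K\}$ equals $\{S+V/K<1-\varepsilon/K\}$. By (S2), scaling and Jensen's inequality,
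$$\mathbb P(\Delta<K)=\mathbb E\,p(\theta_KY)\ge p(\theta_Ky(K))\ge p(y(K))-(\theta_K-1),$$
where the last step uses $xq(x)\le1$. In the same way,
$$\mathbb E\big[g^a(1-\Delta/K)_+^{-a}\big]=\theta_K\,\mathbb E\,q(\theta_KY)\le J\big(\mathbb P(\Delta<K)\big)+(\theta_K-1).$$
For $K\le\varepsilon$ both left sides vanish.

Integrate these two inequalities against $e^{-K}dK$, using the identity
$$\int_\Delta^\infty e^{-K}(1-\Delta/K)^{-a}\,dK=e^{-\Delta}\int_0^\infty e^{-K}(1+\Delta/K)^a\,dK.$$
With $\Delta$ replaced by $\varepsilon$, it also shows that $\int_\varepsilon^\infty e^{-K}(\theta_K-1)\,dK\to0$. Put $\widehat y=\int_0^\infty e^{-K}y(K)\,dK$. This is at least $y$, and it is bounded by Lemma 2. By (S3) and Jensen's inequality, as $\varepsilon\to0$,
$$z+o(1)\ge\int_0^\infty e^{-K}p(y(K))\,dK\ge p(\widehat y),\qquad z\,\widehat y\le t\,J(z)+o(1). \tag{19}$$

Pass to the limit along a subsequence on which $\widehat y$ converges. We obtain
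$$p^{-1}(z)\le\widehat y\le t\,h(p^{-1}(z)).$$
So $\tau(p^{-1}(z))\le t$, which means $p^{-1}(z)\le y_*(t)$. Then $y\le\widehat y\le t\,h(y_*(t))=y_*(t)$. This proves (i).

For (ii), suppose $z=p(y_*(t))$. Along the sequence, $\widehat y\to y_*(t)$ and the integral in (19) tends to $p(y_*(t))$. Since $p$ is strictly convex, $y(K)\to y_*(t)$ in measure for $e^{-K}dK$. Lemma 2 gives $y\le y(K)\le y(1+C/K)$. Taking $K$ large, we find $y\to y_*(t)$. Now (15) gives $1-D\to\tau(y_*(t))/t=1$, which contradicts Lemma 4.

For (iii), part (i) shows that Lemma 3 applies far enough along the sequence. By (15) and $z\le p(y)$, each state has $\tau(y)\ge t(1-D)$. In the limit, $\tau(y)\ge t(1-\delta(s))$, so $y\ge y_*(t)-C\delta(s)$. The claim follows because $z\le p(y)$ and $p$ is $1$-Lipschitz. ∎

*Proof of Theorems 1 and 2.* It remains to show that states with large $y$ never take over as rows are added. Let $f_\pm$ be continuous functions on $[0,T]$ with $p\circ y_*\le f_-\le1$ and $f_+\ge f_-$, such that
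$$f_-(t)\le z\le f_+(t)\qquad\text{for all }(t,y,z)\in\mathcal L.$$
Put $p_0=p(y_T+3)$. Take $\theta>0$ so small that
$$p_1:=(1-\theta)(p(y_T)-\theta)>p_0\qquad\text{and}\qquad3\theta<p(y_T).$$
By the definition of $\mathcal L$, for all small enough $\varepsilon$ every state with $t\le T$ is of one of two kinds:

- *low:* $y\le y_T+1$ and $f_-(t)-\theta\le z\le f_+(t)+\theta$;
- *high:* $y>y_T+3$, and hence $z\le p_0$.

Fix such an $\varepsilon$ with $e^{-\varepsilon}\ge p_0$, and put $b_n=\langle\mathbf 1\{y_n>y_T+2\}\rangle_n$. We claim that for large $N$,
$$\rho_{n-1}\ge p_0\quad\text{and}\quad b_n\le\theta\qquad(1\le n\le N). \tag{20}$$
This holds at $n=1$, since $\rho_0=e^{-\varepsilon}$ and $y_1=1/M$.

Suppose that for infinitely many $N$ it first fails at some index $n+1$. Pass to a subsequence with $n/M\to t$, to which Lemma 1 applies. By (7), subadditivity and Hölder's inequality,
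$$0\le y_{n+1}-y_n\le\frac1M\sum_k(gv_k^2)^a\le\frac{(n+1)^{1-a}}M\,(\Delta/\varepsilon)^a.$$
So $\mathbb E'[(y_{n+1}-y_n)e^{-\Delta}]=O(N^{-a})$. Realizations close to a low state therefore contribute $o(1)$ to $\rho_nb_{n+1}$. By (9) and Lemma 1,
$$\rho_n\ge p_1-o(1),\qquad\rho_nb_{n+1}\le p_0\theta+o(1).$$
Since $p_1>p_0$, (20) holds at $n+1$. This contradiction proves the claim.

Lemma 1 now applies along every sequence on which $n/M$ converges. For large $N$ and all $1\le n<N$ it gives
$$f_-(n/M)-3\theta\le\rho_n\le f_+(n/M)+3\theta.$$
All limit points of $N^{-1}\log Z_N$ therefore lie between $T^{-1}\int_0^T\log(f_--3\theta)\,dt$ and $T^{-1}\int_0^T\log(f_++3\theta)\,dt$.

For $0<w'<w$, the definition of $Z_N$ gives
$$P_N(w')\,e^{-\varepsilon N/(1-w'/w)}\le Z_N\le P_N(w).$$
Let $N\to\infty$, then $\varepsilon\to0$, then $\theta\to0$. We obtain
$$\overline\psi(w)\le-\frac1T\int_0^T\log f_-\,dt,\qquad\underline\psi(w')\ge-\frac1T\int_0^T\log f_+\,dt. \tag{21}$$

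By Lemma 5(i) we may take $f_-=p\circ y_*$ and $f_+=1$. Then (6) gives $\overline\psi(w)\le\Psi(w)$.

Suppose $y_T>y_c$, and choose a nondegenerate compact interval inside $(\tau(y_c),T]$. By Lemma 5(ii) and compactness, $z-p(y_*(t))$ is bounded away from zero on the part of $\mathcal L$ above this interval. We may thus add a small positive bump to $f_-$, which gives $\overline\psi(w)<\Psi(w)$. This proves Theorem 1(b) and the first claim of Theorem 2.

Finally, suppose $y_*(w'^{-\alpha})\le y_c+s$ with $0<s\le s_0$. For every $w>w'$, Lemma 5(iii) allows $f_-=p\circ y_*$ and $f_+=p\circ y_*+C\delta(s)$. Letting $w\downarrow w'$ in (21) gives
$$\underline\psi(w')\ge\Psi(w')-C\delta(s).$$
We apply this in three cases.

- For $\alpha<1$ and $w'\ge w_c$, let $s\to0$. This gives Theorem 1(a).
- For $\alpha<1$ and $w'$ slightly below $w_c$, take $s=y_*(w'^{-\alpha})-y_c=O(w_c-w')$. This gives Theorem 1(c).
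- For $\alpha=1$ and large $w'$, take $s=y_*(1/w')=O(1/w')$. This completes Theorem 2. ∎

**Matching with the central part:** In [3], the tails of the typical fluctuations are obtained by assuming that they match the large deviation regimes. For stable entries we can prove the corresponding matching on the left. Expanding (2) gives
$$\Psi(w)=\frac1{2w^\alpha}+\Big(1-\frac{\gamma^2}{\Gamma(1-\alpha)}\Big)\frac1{2w^{2\alpha}}+O(w^{-3\alpha}),$$
with $1/\Gamma(0)=0$. The $2\times2$ principal submatrices show that $\lambda_{\max}\ge\max_{j<k}|H_{jk}|$. Together with Theorem 3, this gives
$$e^{-N\Psi(w)}\le P_N(w)\le\mathbb P\big(|X|\le wN^{1/\alpha}\big)^{N(N-1)/2}.$$
Hence $\log P_N(w)\sim-N/(2w^\alpha)$ whenever $N$ and $w$ both tend to infinity, at any relative speed. This range includes the Fréchet regime $w\asymp N^{1/\alpha}$.

To conclude, Lévy matrices with symmetric entries and $\alpha<1$ have an explicit left rate function, which depends on the entries only through their tail. The formula holds exactly down to $w_c$ and fails below it, through a transition of infinite order. At $\alpha=1$ it is correct to every order in $1/w$, but it is exact for no $w>\pi/2$.

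Several questions remain open. Where the formula fails, we have not proved that $\underline\psi=\overline\psi$, nor that our bounds on the correction are sharp. We have not treated $w\le\pi/2$ at $\alpha=1$, or the range $1<\alpha<2$. The form of (3) suggests that the eigenvectors next to the wall delocalize at $w_c$, but we have not proved this.
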